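# On the Stability of Trained Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we ask whether the stable embedding performed by a random deep network survives training. We prove that it does, in the feature-learning regime, for smooth activations, arbitrary training data and standard first-order optimizers. Once the width is a sufficiently large multiple of the intrinsic dimension of the data, every hidden layer of the trained network is a bi-Lipschitz embedding, and the input can be stably recovered from it. While the operator norms of the weights stay bounded, the distortion after stochastic gradient descent (SGD) for time $T$ is $e^{O(1+T)}$, independently of the width, the ambient dimension, the sample size and the batch size. We show that this exponential rate is optimal, and that the statement is false for the ReLU and the leaky ReLU.

## 1 Introduction

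The input of a trained deep network can often be reconstructed from its hidden layers (Mahendran & Vedaldi, 2015). To explain this, Giryes, Sapiro & Bronstein (2014; 2016) studied networks with Gaussian weights as stable embeddings of sets of small Gaussian mean width. They named learned networks as the next step, and their longer paper examines these experimentally. Injectivity and Lipschitz constants of random networks are now much better understood (Puthawala et al., 2022; Dirksen et al., 2025; Xie, 2026). Here we prove a stable embedding theorem for trained networks.

There are two obstacles. First, a network that learns features moves its weights by an amount of order one in operator norm. A rank-one change of that size can map any two given inputs to the same point, so closeness to the initialization cannot give the result. Second, the Hessian of the loss is not bounded uniformly in the width. A gradient step of fixed size therefore need not be an injective map of the weights.

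The closest earlier results are qualitative. Nikolaou et al. (2026) show that analytic transformers remain almost surely injective on a finite set of prompts during gradient descent. Their robustness guarantee is expressed through a separation margin, which they measure but do not bound from below. Chen et al. (2025) show that the features of finitely many training points remain linearly independent at infinite width. We obtain a lower Lipschitz bound at finite width. It is uniform over the whole data model, including unseen points, and does not deteriorate as the width grows.

The proof compares two amounts of entropy. Contracting some pair of inputs by a factor $\epsilon$ costs a Gaussian network of width $m$ at least a multiple of $m\log(1/\epsilon)$ nats. Training for time $T$ spends only about $mT$ nats, although it moves on the order of $m^2$ weights.

The idea of following the density of the weights through training appears in Clerico et al. (2025), who use it for generalization bounds. In discrete time they require the step size to be below the inverse of the smoothness constant of the loss. We avoid this requirement by bounding the Gaussian mean width of the increments of the gradient. This is what allows step sizes that do not depend on $m$.

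## 2 Stable Embedding of a Trained Network

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\odot$ for the entrywise product. The data lie in a compact subset $K$ of the unit ball of $\mathbb R^n$. We use the Gaussian mean width in the form
$$\omega(A)=\mathbb E\sup_{a\in A}|\langle g,a\rangle|,$$
where $g$ is a standard Gaussian vector.

**The network.** The weights are $\theta=(W_1,\dots,W_{L+1})$. The matrix $W_1$ is $m\times n$, the matrices $W_2,\dots,W_L$ are $m\times m$, and $W_{L+1}$ has $m$ columns and at most $m$ rows. We put $h_0(x)=x$ and
$$u_l(x)=W_lh_{l-1}(x),\qquad h_l(x)=\frac{1}{\sqrt m}\,\sigma\big(\sqrt m\,u_l(x)\big),\qquad f_\theta(x)=u_{L+1}(x).$$
The initialization $\theta_0$ has i.i.d. $N(0,1/m)$ entries, and $\gamma$ denotes its law. With a step size independent of $m$, this is the maximal update parametrization of Yang & Hu (2021), in which all layers learn features.

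We call $\sigma$ *regular* if $\sigma'$ is bounded and Lipschitz, and either $\sigma'>0$ everywhere or $\sigma$ is real analytic with $\sigma'(0)\ne0$. Examples are tanh, sigmoid, softplus, ELU, GELU and SiLU.

**The training.** The loss $\mathcal L_t(\theta)$ at step $t$ is an average of any finite number of terms $\ell(f_\theta(x))$ with $x\in K$. Each term may have its own function $\ell$. We require that $|\nabla\ell(0)|\le\Lambda$ and that $\nabla \ell$ is $\Lambda$-Lipschitz, where $\Lambda\ge1$. This covers the cross-entropy and the square loss with bounded labels. The batches and labels are arbitrary but independent of $\theta_0$, so we treat them as fixed.

Training consists of $N\ge1$ steps
$$\theta_{t+1}=\theta_t-\eta U_t,\qquad U_t=\Psi_t(v_0,\dots,v_t),\qquad v_r=\nabla\mathcal L_r(\theta_r).$$
We assume that $\Psi_t(0)=0$ and that, for some $\beta\in(0,1)$,
$$|\Psi_t(v)-\Psi_t(v')|\le\Lambda\sum_{r\le t}\beta^{t-r}|v_r-v'_r|.\tag{1}$$
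The training time is $T=N\eta$.

We put $T_*=T$ if $U_t=\sum_r c_{t,r}v_r$ with scalars $|c_{t,r}|\le\Lambda\beta^{t-r}$, which may depend on the gradients. This includes SGD, momentum, norm clipping and bounded step size schedules. Otherwise we put $T_*=T+T^2$.

An example of the second kind is Adam with $\beta_1^2<\beta_2$, where $\eta$ is the learning rate divided by the stabilizing constant $\epsilon_A$. Entrywise, $U=\hat M/(1+\hat V^{1/2}/\epsilon_A)$, where $\hat M,\hat V$ are the two moment estimates. By Cauchy–Schwarz, $|\hat M|\le C\hat V^{1/2}$. Hence increments satisfy $|\Delta U|\le|\Delta\hat M|+C|\Delta\hat V^{1/2}|$, and (1) holds with $\beta=\sqrt{\beta_2}$.

**The result.** Let $\mathcal P$ be any set of pairs of distinct points of $K$, and let
$$K_*=K\cup\Big\{\frac{x-y}{|x-y|}:(x,y)\in\mathcal P\Big\},\qquad 
\|\theta\|=\max\Big\{\sup_{x\in K_*}|W_1x|,\ \max_{l\ge2}\|W_l\|_{\rm op}\Big\}.$$
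This is a seminorm, and $\|\theta\|\le|\theta|$. A training run is *$R$-bounded* if $\|\theta_t\|\le R$ for $0\le t\le N$. Throughout, $c,C,C_1,\dots$ denote positive constants that depend only on $\sigma,L,R,\Lambda,\beta$.

**Theorem 1.** *Let $\sigma$ be regular, let $N\eta^2\le c$, and put $\Gamma=\exp(C_1(1+T_*))$. Assume one of the following:*

*(a) $m\ge\Gamma\,\omega(K_*)^2$;*

*(b) $K$ lies in a union of at most $e^k$ subspaces of dimension at most $k$, where $k\geq 1$, and $m\ge C_2k$.*

*Then, outside a set of initializations of probability at most $e^{-m}$, every $R$-bounded run ends in a network with*
$$\Gamma^{-1}|x-y|\le|h_l(x)-h_l(y)|\le C|x-y|\qquad\text{for all }(x,y)\in\mathcal P\text{ and }1\le l\le L.\tag{2}$$
*If $\sigma'>0$, one may take $C_2=70$.*

The step size condition has the classical form $\eta\lesssim N^{-1/2}$ and allows arbitrarily large $T$. Case (b) covers the whole ball, sparse vectors and mixtures of low-dimensional models. Its width requirement does not depend on $T$.

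Boundedness is automatic in two standard cases. By (3) below, $\|\theta_0\|\le4$ with probability at least $1-(L+1)e^{-2m}$. If the updates are clipped so that $|U_t|\le\Lambda$, we may then take $R=4+\Lambda T$. If $\sigma$ is bounded and SGD is used, the gradient in $W_{L+1}$ grows at most linearly in $\|W_{L+1}\|_{\rm op}$, and the gradient in each earlier $W_l$ is bounded in terms of the later layers alone. Downward induction then gives an $R$ depending only on $\sigma,L,\Lambda,T$.

For instance, a tanh network of any width $m\ge70n$, trained by SGD with small steps on any data, is bi-Lipschitz on the entire unit ball with high probability. The constants and the admissible step size depend only on $L$, $\Lambda$ and $T$.

For an arbitrary $K$ we obtain recovery from every trained layer at the rate $\omega(K)/\sqrt m$. Giryes et al. (2014) state this rate for one random layer.

**Theorem 2.** *Let $\sigma,\eta,\Gamma$ be as in Theorem 1. Let $r_0=4\sqrt\Gamma\,\omega(K)/\sqrt m$, and let $\mathcal P$ consist of the pairs at distance at least $r_0$. Let $\mathcal A_l(z)$ minimize $|h_l(\cdot)-z|$ over $K$. Outside a set of initializations of probability at most $e^{-m}$, every $R$-bounded run satisfies*
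$$|x-\mathcal A_l(z)|\le\max\{r_0,\ 2\Gamma|z-h_l(x)|\}\qquad\text{for all }x\in K,\ z\in\mathbb R^m,\ 1\le l\le L.$$

*Proof:* We may assume $0<r_0\le2$. Then $\omega(K_*)\le(1+2/r_0)\omega(K)\le\sqrt{m/\Gamma}$, so (a) holds. Apply (2) together with $|h_l(\mathcal A_l(z))-h_l(x)|\le2|z-h_l(x)|$. $\square$

**Tools.** We use the following standard facts (Vershynin, 2018; Talagrand, 2014). Here $\operatorname{rad}A=\sup_{a\in A}|a|$, and $C_0$ is an absolute constant.

* **(F1)** If $F$ is 1-Lipschitz, then $\mathbb P(F(g)>\mathbb EF(g)+u)\le e^{-u^2/2}$. Also $\operatorname{rad}A\le2\omega(A)$ and $(\mathbb E\sup_A\langle g,a\rangle^2)^{1/2}\le3\omega(A)$.
* **(F2)** The width is subadditive under sums, unions and Cartesian products. If $\Phi$ is 1-Lipschitz and $\Phi(0)=0$, then $\omega(\Phi(A))\le2\omega(A)$ (Sudakov–Fernique).
* **(F3)** If $P$ has $d$ rows and i.i.d. $N(0,1/d)$ entries, then $\mathbb E\sup_A|Pa|\le\operatorname{rad}A+\omega(A)/\sqrt d$ and $\mathbb E\sup_A\big||Pa|-|a|\big|\le C_0\omega(A)/\sqrt d$.
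* **(F4)** The set $A$ contains an $\epsilon$-net of size at most $\exp(C_0\omega(A)^2/\epsilon^2)$ (Sudakov).
* **(F5)** There are $A_j\subset A$ of size at most $2^{2^j}$ with $\sum_{j\ge0}2^{j/2}\operatorname{dist}(a,A_j)\le C_0\omega(A)$ for all $a\in A$ (majorizing measures).

By Gaussian concentration, a union of $e^{2k}$ unit balls of dimension at most $2k$ has width at most $4\sqrt k$. We will have $C_2\ge70$, so $\omega(K_*)\le\sqrt m$ in both cases of Theorem 1. Then (F1) and (F3) give, for $Z\sim\gamma$,
$$\mathbb P(\|Z\|>2+u)\le(L+1)e^{-mu^2/2}.\tag{3}$$
We write $\gamma_s$ for the law of weights with i.i.d. $N(0,(1+s^2)/m)$ entries.

## 3 Collapse in a Single Layer

We first show that Gaussian weights are very unlikely even to be near weights for which some layer collapses a pair of inputs.

Let $q(z,z')=\int_0^1\sigma'(z'+t(z-z'))\,dt$. This function is bounded and Lipschitz. For $(x,y)\in\mathcal P$, the vectors $\xi_l=(h_l(x)-h_l(y))/|x-y|$ satisfy $|\xi_0|=1$ and
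$$\xi_l=q_l\odot W_l\xi_{l-1},\qquad q_l=q\big(\sqrt m\,u_l(x),\sqrt m\,u_l(y)\big).$$

**Lemma 1.** *Let $\sigma$ be regular and $M>0$. There are $\alpha\in(0,1]$ and $B$, depending only on $\sigma$ and $M$, such that every centered Gaussian vector $(z,z',z'')$ with $\operatorname{Var}z''\ge1$ satisfies*
$$\mathbb P\big(|z|\le M,\ |z'|\le M,\ |q(z,z')z''|\le\epsilon\big)\le B\epsilon^\alpha\qquad\text{for all }\epsilon>0.$$
*If $\sigma'>0$, one may take $\alpha=1$.*

*Proof:* If $\sigma'>0$, then $q$ is bounded away from zero on $[-M,M]^2$, and the claim follows.

In the analytic case we have $\mathbb P(|z''|\le\sqrt\epsilon)\le\sqrt\epsilon$, so it remains to treat the event $|q|\le\sqrt\epsilon$. As $q(0,0)\ne0$, for small $\epsilon$ this event forces $|(z,z')|\ge t_0$ for some $t_0>0$.

Write $(z,z')$ as a linear image of a standard planar Gaussian, and condition on the direction of the latter. Then $(z,z')=tb$ for a fixed unit vector $b$. Either $t=0$, or $t$ has a Rayleigh density, which is at most $1/t_0$ on $[t_0,\infty)$.

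Each function $t\mapsto q(tb)$ is analytic and not identically zero. Hence finitely many product neighborhoods cover $[0,2M]\times\mathbb S^1$, on each of which some $\partial_t^jq(tb)$ is bounded away from zero. Those with $j=0$ do not meet the event for small $\epsilon$. For the others we use the sublevel estimate (Carbery et al., 1999): if $j\ge1$ and $|F^{(j)}|\ge\lambda$ on an interval, then $\{|F|\le\delta\}$ has length at most $C_j(\delta/\lambda)^{1/j}$. $\square$

Let $A_l(\epsilon)$ be the set of all $\hat\theta$ for which there are weights $\theta$ and a pair in $\mathcal P$ with
$$\|\theta\|\le R,\qquad\|\hat\theta-\theta\|\le\epsilon^3,\qquad|\xi_{l-1}|\ge\epsilon,\qquad|\xi_l|\le\epsilon^2,$$
where the $\xi_j$ are computed with $\theta$.

**Theorem 3.** *For regular $\sigma$ there is $\alpha=\alpha(\sigma,L,R)\in(0,1]$, equal to $1$ if $\sigma'>0$, with the following property. Let $\epsilon\le c$ and $0\le s\le1$. Suppose that $m\ge\epsilon^{-9}\omega(K_*)^2$, or that $K$ is as in (b) and $m\ge70k/\alpha$. Then $A_l(\epsilon)$ lies in a set of $\gamma_s$-measure at most $\epsilon^{\alpha m/5}$.*

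*Proof:* **A net of pairs.** Consider the triples $(x,y,\xi_0)$ with $(x,y)\in\mathcal P$. We claim that they contain a net of size at most $\epsilon^{-\alpha m/4}$ for which the set $Q$ of all residuals $x-\hat x$, $y-\hat y$, $\xi_0-\hat\xi_0$ satisfies
$$\operatorname{rad}Q\le\epsilon^4,\qquad\omega(Q)\le\epsilon^4\sqrt m.$$
In the first case this follows from (F4) and $\omega(Q)\le2\omega(K_*)$. In the second case, the triples lie in at most $e^{2k}$ subspaces of dimension at most $4k$, one for each pair of the given subspaces. Covering each piece separately takes $e^{2k}(C\epsilon^{-4})^{4k}\le\epsilon^{-17k}$ points in all and gives $\omega(Q)\le4\epsilon^4\sqrt k$.

By (F1) and (F3), $\sup_{r\in Q}|\hat W_1r|\le\epsilon^3$ except with probability $\epsilon^m$. Suppose that this bound holds and that $\hat\theta\in A_l(\epsilon)$. Hats will denote quantities computed with $\hat\theta$ at the corresponding net pair.

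**Sparse corrections.** By induction on $j$, the vectors $u_j(x),u_j(y)$ are within $C\epsilon^3$ of $\hat u_j(\hat x),\hat u_j(\hat y)$. Thus $|q_j-\hat q_j|\le C\epsilon^3\sqrt m$, and at most $C\epsilon^2m$ entries of $q_j-\hat q_j$ exceed $\epsilon^2$ in absolute value.

Fix an $\epsilon^2$-net $\mathcal V$ in the set of vectors of norm at most $C$ with at most $C\epsilon^2m$ nonzero entries. We can take its size to be at most $\exp(C\epsilon^2m\log(1/\epsilon))\le e^{m/L}$. The vector $(q_j-\hat q_j)\odot W_j\xi_{j-1}$ is within $C\epsilon^2$ of some $\nu_j\in\mathcal V$. Define
$$\zeta_0=\hat\xi_0,\qquad\zeta_j=\hat q_j\odot\hat W_j\zeta_{j-1}+\nu_j.$$
Since $|W_1\xi_0-\hat W_1\hat\xi_0|\le2\epsilon^3$, induction gives $|\zeta_j-\xi_j|\le C\epsilon^2$ for all $j$. Therefore
$$|\zeta_{l-1}|\ge\epsilon/2,\qquad|\zeta_l|\le C\epsilon^2,\qquad|\hat u_l(\hat x)|\le C,\qquad|\hat u_l(\hat y)|\le C.\tag{4}$$

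**The union bound.** Fix a net pair and $\nu_1,\dots,\nu_l$, and condition on $\hat W_1,\dots,\hat W_{l-1}$. This fixes $\zeta_{l-1}$, which we may assume is nonzero. The triples
$$(z_i,z_i',z_i'')=\sqrt m\,\Big(\hat u_l(\hat x)_i,\ \hat u_l(\hat y)_i,\ (\hat W_l\zeta_{l-1})_i/|\zeta_{l-1}|\Big),\qquad i=1,\dots,m,$$
are independent centered Gaussian vectors, and $\operatorname{Var}z_i''\ge1$.

If (4) holds, Markov's inequality gives at least $m/2$ indices outside the support of $\nu_l$ at which $|z_i|,|z'_i|\le M$ and $\sqrt m\,|\zeta_{l,i}|\le C\epsilon^2$. Here $M=M(\sigma,L,R)$. At these indices $|q(z_i,z_i')z_i''|\le C\epsilon$. By Lemma 1, (4) has probability at most $2^m(C\epsilon^\alpha)^{m/2}$. For small $\epsilon$, the total probability is at most
$$\epsilon^m+\epsilon^{-\alpha m/4}\,e^m\,2^m(C\epsilon^\alpha)^{m/2}\le\epsilon^{\alpha m/5}.\qquad\square$$

## 4 How Much Entropy Is Spent to Train the Network

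We now show that the trained weights, viewed at resolution $s$, are not much more concentrated than Gaussian weights. The noise $sZ$ appears only in the analysis, and none is added during training.

**Theorem 4.** *Let $\sigma'$ be bounded and Lipschitz, $\omega(K_*)\le\sqrt m$ and $\eta\le1$. Let $E$ be a compact set of initializations of $R$-bounded runs with $\gamma(E)\ge e^{-m}$. Draw $\theta_0\sim\gamma(\cdot\mid E)$ and, independently, $Z\sim\gamma$. Then for $0<s\le1/2$,*
$$\mathrm{KL}\big(\operatorname{law}(\theta_N+sZ)\,\big\|\,\gamma_s\big)\le Cm\big(1+T_*+N\eta^2\log(1/s)\big).$$

We need two lemmas. The first concerns entrywise products.

**Lemma 2.** *Let $Y\subset\mathbb R^m$ be bounded and $B>0$. The set of all $a\odot y$ with $y\in Y$, $\|a\|_\infty\le1$ and $|a||y|\le B$ has width at most $C(B+\omega(Y))$.*

*Proof:* Take $Y_j\subset Y$ from (F5), and let $\pi_jy$ be a point of $Y_j$ nearest to $y$. Put
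$$F_j(z)=\sup\{\langle g,a\odot z\rangle:\|a\|_\infty\le1,\ |a|\le2^{j/2}\}.$$
Then $\mathbb EF_j(z)\le2^{j/2}|z|$, and $F_j(z)$ is $|z|$-Lipschitz in $g$. By (F1),
$$\mathbb P\big(F_j(z)>(1+u)2^{j/2}|z|\big)\le\exp(-u^22^{j-1}).$$
A union bound gives a random variable $G$ with $\mathbb EG\le C$ such that $F_j(z)\le G2^{j/2}|z|$ for all $j$ and all $z\in Y_j\cup(Y_j-Y_{j-1})$, where $Y_{-1}=\emptyset$.

Given $a$ and $y$, let $i\ge0$ be the least integer with $|a|\le2^{i/2}$. Then
$$|\langle g,a\odot y\rangle|\le F_i(\pi_iy)+\sum_{j>i}F_j(\pi_jy-\pi_{j-1}y)\le CG\big(2^{i/2}|y|+\omega(Y)\big).$$
Finally, $2^{i/2}|y|\le\sqrt2B+|y|\le\sqrt2B+2\omega(Y)$. $\square$

The Lipschitz constant of the gradient can be of order $\sqrt m$. The next lemma shows that all of its difference quotients at a given point together have a width of only that order.

**Lemma 3.** *For each $\theta$ with $\|\theta\|\le R$, the set*
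$$\Sigma_t(\theta)=\Big\{\frac{\nabla\mathcal L_t(\theta')-\nabla\mathcal L_t(\theta)}{\rho}:\ \|\theta'\|\le R,\ \rho>0,\ \rho\ge\|\theta'-\theta\|\Big\}$$
*has width at most $C\sqrt m$. The set $\mathcal G_t=\{\nabla\mathcal L_t(\theta):\|\theta\|\le R\}$ has radius at most $C$ and width at most $C\sqrt m$.*

*Proof:* By subadditivity it suffices to treat one term $\ell(f_\theta(x))$. Its gradient in $W_l$ is $\delta_lh_{l-1}^\top$, where
$$\delta_{L+1}=\nabla\ell(u_{L+1}),\qquad b_l=W_{l+1}^\top\delta_{l+1},\qquad\delta_l=\mu_l\odot b_l,\qquad\mu_l=\sigma'(\sqrt m\,u_l).$$
The vectors $u_l,h_l,b_l,\delta_l$ have norm at most $C$. Rank-one matrices of size at most $m\times m$ and norm at most $1$ form a set of width at most $2\sqrt m$. In the first layer the factor $h_0=x$ is fixed, so the same bound holds there. This proves the claim about $\mathcal G_t$.

Now fix $\theta$, and let $\Delta$ denote the value at $\theta'$ minus the value at $\theta$. Forward induction gives
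$$|\Delta u_l|,\ |\Delta h_l|,\ |\Delta\delta_{L+1}|\le C\rho,\qquad\|\Delta\mu_l\|_\infty\le C,\qquad|\Delta\mu_l|\le C\rho\sqrt m.$$
Let $\mathcal D_l$ and $\mathcal B_l$ be the sets of all values of $\Delta\delta_l/\rho$ and of $\Delta b_l/\rho$. Then $\omega(\mathcal D_{L+1})\le C\sqrt m$. From $\Delta b_l=W_{l+1}^\top\Delta\delta_{l+1}+\Delta W_{l+1}^\top\delta'_{l+1}$ we get $\omega(\mathcal B_l)\le C\omega(\mathcal D_{l+1})+C\sqrt m$. Next,
$$\frac{\Delta\delta_l}\rho=\mu_l\odot\frac{\Delta b_l}\rho+\frac{\Delta\mu_l}\rho\odot b_l+\Delta\mu_l\odot\frac{\Delta b_l}\rho .$$

The first term contributes width at most $C\omega(\mathcal B_l)$, since $\mu_l$ is fixed. The second contributes at most $C\sqrt m\,\mathbb E|g\odot b_l|\le C\sqrt m$. In the third, $|\Delta b_l|\le C$ gives $|\Delta\mu_l|\,|\Delta b_l/\rho|\le C\sqrt m$, so Lemma 2 bounds its contribution by $C(\sqrt m+\omega(\mathcal B_l))$. Downward induction yields $\omega(\mathcal D_l)\le C\sqrt m$ for all $l$.

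The increment of the gradient in $W_l$ is $\Delta\delta_l\,h_{l-1}^\top+\delta'_l\,\Delta h_{l-1}^\top$. After division by $\rho$, the first summand lies in a fixed bounded linear image of $\mathcal D_l$. The second vanishes for $l=1$, and otherwise has rank at most one and norm at most $C$. $\square$

Width bounds also pass through the optimizer. By (1) and Cauchy–Schwarz, $\Psi_t$ is a $C$-Lipschitz function of the concatenated vector $(\beta^{3(t-r)/4}v_r)_{r\le t}$. Hence (F2) gives, for fixed $v$ and any sets $S_r$,
$$\omega\big(\{\Psi_t(v+y)-\Psi_t(v):y_r\in S_r\}\big)\le C\sum_{r\le t}\beta^{3(t-r)/4}\,\omega(S_r).\tag{5}$$

*Proof of Theorem 4:* We attach a short label to each run so that runs with the same label cannot approach each other quickly. We then follow the entropy conditionally on the label. We write $\mathsf H$ for both Shannon and differential entropy. For two runs started in $E$, put
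$$a_t=\|\theta_t-\theta'_t\|+s.$$
Let $\kappa=(1-\sqrt\beta)^2/\Lambda$.

**Step 1: the label.** We construct a countably valued function $\mathcal C$ of $\theta_0$ with
$$\mathsf H(\mathcal C)\le CN\eta^2m\log(1/s),\tag{6}$$
such that two runs with the same label satisfy
$$\eta|v_t-v'_t|\le\kappa a_t\qquad\text{for all }t<N.\tag{7}$$

Let $w=C\sqrt m$ be the width bound for $\Sigma_t$ in Lemma 3. If $2\eta w\le\kappa$, then (7) follows from $\operatorname{rad}\Sigma_t\le2w$, and a constant label suffices. Otherwise put $d=\lceil(4C_0\eta w/\kappa)^2\rceil$, so that $d\le C\eta^2m$.

Fix $t$. Call a matrix $P$ with $d$ rows *good* for a run if
$$|Pv_t|\le2|v_t|\qquad\text{and}\qquad|y|\le|Py|+\kappa/\eta\quad\text{for all }y\in\Sigma_t(\theta_t).$$
By (F3) and Markov's inequality, a matrix with i.i.d. $N(0,1/d)$ entries is good for a given run with probability at least $1/2$. Take independent such matrices $P_1,P_2,\dots$, and let $J$ be the first good index. By Fubini's theorem we can fix the sequence so that $\mathbb EJ\le2$, with the expectation taken over $\theta_0$ alone. Then $\mathsf H(J)\le2\log2$.

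The vector $P_Jv_t$ lies in a ball of radius $C$ in $\mathbb R^d$. Partition this ball into at most $(C/s)^d$ cells of diameter at most $\kappa s$. The label records, for every $t$, the index $J$ and the cell of $P_Jv_t$. This gives (6). If two runs have the same label, then $v'_t-v_t\in\rho\,\Sigma_t(\theta_t)$ for every $\rho>\|\theta_t-\theta_t'\|$, so
$$|v_t-v'_t|\le\kappa s+(\kappa/\eta)\|\theta_t-\theta'_t\|.$$
This implies (7).

**Step 2: runs with the same label stay apart.** We claim that two such runs satisfy
$$\big\|(\theta_t-\tau U_t)-(\theta'_t-\tau U'_t)\big\|+s\ge\sqrt\beta\,a_t\qquad(0\le\tau\le\eta).\tag{8}$$
Suppose that (8) holds at all earlier times. Taking $\tau=\eta$ there gives
$$a_r\le\beta^{-(t-r)/2}a_t\qquad(r\le t).\tag{9}$$
By (1), (7) and (9),
$$\eta|U_t-U'_t|\le\Lambda\kappa\sum_{r\le t}\beta^{(t-r)/2}a_t\le(1-\sqrt\beta)\,a_t.$$
The triangle inequality now gives (8) at time $t$.

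**Step 3: the entropy changes at rate $O(m)$.** Condition on a value of the label, and fix $t$. For $0\le\tau\le\eta$ let $Y_\tau=\theta_t-\tau U_t+sZ$, with density $p_\tau$. This is a Gaussian mixture with bounded means, and $U_t$ is bounded. We may therefore differentiate under the integral and integrate by parts. We have
$$\partial_\tau p_\tau(y)=\operatorname{div}\big(p_\tau(y)\,\mathbb E[U_t\mid Y_\tau=y]\big),\qquad\nabla\log p_\tau(y)=-\frac ms\,\mathbb E[Z\mid Y_\tau=y].$$

Let $(\theta'_0,Z')$ be a conditionally independent copy of $(\theta_0,Z)$ given $Y_\tau$. The two pairs have the same law. In particular $Z'\sim\gamma$ is independent of $\theta'_0$, and $\mathbb E\langle U'_t,Z'\rangle=0$. Consequently,
$$\frac{d}{d\tau}\mathsf H(Y_\tau)=\mathbb E\langle U_t,\nabla\log p_\tau(Y_\tau)\rangle=-\frac ms\,\mathbb E\langle U_t-U'_t,\,Z'\rangle.\tag{10}$$
Identities of this kind are familiar for Gaussian channels (Guo et al., 2005).

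The two runs have the same label and the same value of $Y_\tau$. By (8), $s\le a_t\le Cs(1+\|Z\|+\|Z'\|)$. Let $I\ge0$ be the least integer with $a_t\le2^Is$. Then (3) gives $\mathbb P(I=j)\le C2^{-4j}$.

On the event $I=j$, inequality (9) gives
$$v_r-v'_r\in2^js\,\beta^{-(t-r)/2}\,\Sigma_r(\theta'_r)\qquad(r\le t).$$
By (5) and Lemma 3, $U_t-U'_t$ then belongs to a set $V_j$ of width at most $C2^js\sqrt m$. This set depends only on $\theta'_0$, so it is independent of $Z'$. Cauchy–Schwarz and (F1) give
$$\mathbb E|\langle U_t-U'_t,Z'\rangle|\le\sum_{j\ge0}\mathbb P(I=j)^{1/2}\Big(\mathbb E\sup_{y\in V_j}\langle y,Z'\rangle^2\Big)^{1/2}\le\sum_{j\ge0}C2^{-2j}\,2^js\le Cs.$$

Thus (10) is at most $Cm$ in absolute value. Integrating over $\tau$, summing over $t$ and averaging over the label, we obtain
$$\begin{aligned}\mathsf H(\theta_N+sZ)&\ge\mathsf H(\theta_N+sZ\mid\mathcal C)\ge\mathsf H(\theta_0+sZ\mid\mathcal C)-CmT\\&\ge\mathsf H(\theta_0+sZ)-\mathsf H(\mathcal C)-CmT.\end{aligned}\tag{11}$$

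**Step 4: the second moment.** We claim that
$$\mathbb E|\theta_N|^2-\mathbb E|\theta_0|^2\le CT_*.\tag{12}$$
By (1) and Lemma 3, $|U_t|\le C$. Each block of $v_r$ is an average of matrices $\delta h^\top$, with $h\in K$ in the first layer. Since $\langle W,\delta h^\top\rangle=\langle\delta,Wh\rangle$, we have $|\langle\theta_t,v_r\rangle|\le C$. For optimizers of the first kind it follows that $|\theta_{t+1}|^2-|\theta_t|^2\le C\eta$, which proves (12).

For a general optimizer, apply (5) with $v=0$ and $S_r=\mathcal G_r$. It places $U_t$ in a deterministic set $\mathcal U_t$ of radius at most $C$ and width at most $C\sqrt m$. By (F1) and $\gamma(E)\ge e^{-m}$,
$$\mathbb P\Big(\sup_{y\in\mathcal U_t}|\langle\theta_0,y\rangle|>C+u\Big)\le e^{m-cmu^2}.$$
Hence $\mathbb E|\langle\theta_0,U_t\rangle|\le C$. Expanding $|\theta_0-\eta\sum_tU_t|^2$ gives (12).

**Step 5: conclusion.** Up to an additive term that does not depend on $t$,
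$$\mathrm{KL}\big(\operatorname{law}(\theta_t+sZ)\,\|\,\gamma_s\big)=-\mathsf H(\theta_t+sZ)+\frac{m\,\mathbb E|\theta_t|^2}{2(1+s^2)}.$$
At $t=0$ the divergence is at most $\log(1/\gamma(E))\le m$, by the data processing inequality. Combining (6), (11) and (12) completes the proof. $\square$

## 5 Stable Embedding of the Entire Network

*Proof of Theorem 1:* The upper bound in (2) holds because $|\xi_l|\le(R\|\sigma'\|_\infty)^l$.

For the lower bound, take $\alpha$ from Theorem 3 and $C_2=70/\alpha$. For a large constant $C_3$, put
$$\epsilon_0=e^{-C_3(1+T_*)},\qquad\epsilon_l=\epsilon_{l-1}^2,\qquad s=\epsilon_L^2,\qquad\Gamma=\epsilon_L^{-9}.$$
Call an initialization *bad* if its run is $R$-bounded and the final network has $|\xi_l|<\epsilon_L$ for some layer and some pair. The bad set is the intersection of a closed set and an open set. Suppose that its measure exceeds $e^{-m}$. Then it contains a compact set $E$ with $\gamma(E)\ge e^{-m}$. Draw $\theta_0\sim\gamma(\cdot\mid E)$.

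For a collapsed pair, let $j$ be the first index with $|\xi_j|\le\epsilon_j$. Then $j\ge1$, $|\xi_{j-1}|\ge\epsilon_{j-1}$ and $|\xi_j|\le\epsilon_{j-1}^2$. By (3), $s\|Z\|\le\epsilon_{L-1}^3$ with probability at least $1/2$. On that event,
$$\theta_N+sZ\in\bigcup_{j=1}^LA_j(\epsilon_{j-1}).$$
By Theorem 3, this union lies in a set $A$ with $\gamma_s(A)\le L\epsilon_0^{\alpha m/5}$.

Every probability measure $\nu$ satisfies $\mathrm{KL}(\nu\|\gamma_s)\ge\nu(A)\log(1/\gamma_s(A))-\log2$. Together with Theorem 4, this gives
$$\frac{\alpha m}{10}\log\frac1{\epsilon_0}-\log(2L)\le Cm\Big(1+T_*+2^{L+1}N\eta^2\log\frac1{\epsilon_0}\Big).$$
Choose $c\le 1$ so that $2^{L+1}Cc\le\alpha/20$. The inequality then fails once $C_3$ is large enough, a contradiction. $\square$

When $\mathcal P$ contains all pairs, (2) also controls the complexity of the learned features. Writing $\mathcal N$ for the covering number with centers in the set, we have
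$$\mathcal N(K,\Gamma\epsilon)\le\mathcal N(h_l(K),\epsilon)\le\mathcal N(K,\epsilon/C).$$
By Sudakov–Fernique, $\omega(h_l(K)-h_l(K))$ lies between $\Gamma^{-1}\omega(K-K)$ and $C\omega(K-K)$. In particular, training does not lower the covering dimension of the data.

Likewise, for any distribution on $K$, the total variance of the features is at least $\Gamma^{-2}$ times that of the inputs. Under the assumptions of Theorem 1, SGD therefore needs time at least $c\log(1/\epsilon)-1$ to shrink the variance within a class by a factor $\epsilon$. This limits the speed of neural collapse (Papyan et al., 2020).

## 6 How Fast Can Training Forget the Input

The exponential rate in Theorem 1 cannot be improved. The smoothness of $\sigma$ and some restriction on the step size are both necessary.

**Theorem 5.** *Consider SGD with $L=1$, one output, any width $m$, and $K$ the unit ball.*

*(i) Let $\sigma=\sin+\cos$, which is regular, and $n=1$. For every $T$ and all sufficiently small $\eta$ there is a training sequence of time at most $T$ such that, with probability at least $0.9$, the run is $15$-bounded and $|h_1(1)-h_1(0)|\le Ce^{-cT}$.*

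*(ii) Let $\sigma(z)=\max(z,\lambda z)$ with $0\le\lambda<1$, and $n=2$. For every $\eta\le c$ there is a training sequence of time at most $C$ such that, almost surely, $\max_t\|\theta_t\|\le C\|\theta_0\|$ and*
$$|h_1(e_1)-h_1(-e_1)|\le C\eta\|\theta_0\|.$$
*For the ReLU, $h_1(e_1)=h_1(0)$ holds exactly halfway through this sequence.*

*(iii) For $\sigma(z)=z$ and $n=1$, two steps with $\eta=1$ can send all the weights to zero.*

*Proof:* Let $w_i$ and $a_i$ be $\sqrt m$ times the incoming and outgoing weights of neuron $i$. They are standard Gaussian at initialization. We use linear losses $\ell(f)=-yf$ with bounded labels $y$. The neurons then move independently, each by gradient ascent with step $\eta$ on the potential
$$V(w,a)=a\cdot\operatorname{average}_j\ y_j\sigma(\langle w,x_j\rangle).$$

(i) The inputs $0$ and $\pm1$ provide the potentials $\pm a$ and $\pm a\cos w$. We repeat the cycle $a,\ a\cos w,\ -a,\ -a\cos w$, following each potential for time $\tau=1/10$. As $\eta\to0$ the iterates converge to the corresponding flow, so it suffices to analyze the flow.

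The coordinate $w$ never crosses $\pi\mathbb Z$. With $\chi=\log|\tan(w/2)|$, the flow $\Phi$ of $a\cos w$ is $\dot\chi=-a$, $\dot a=-\tanh\chi$. Let $b=(0,1)$. One cycle maps $p=(\chi,a)$ to
$$\Phi_{-\tau}(p_1-\tau b)=p+\int_0^\tau\big(b-D\Phi_{-\tau}(p_1-ub)\,b\big)\,du,\qquad p_1=\Phi_\tau(p+\tau b).$$

The vector $D\Phi_{-\tau}\,b$ is the value at time $\tau$ of the solution of $\dot X=Y$, $\dot Y=X\operatorname{sech}^2\chi$ started at $(0,1)$. Thus $\tau\le X\le\sinh\tau$ and $0\le Y-1\le2\tau^2\max\operatorname{sech}^2\chi$. Each cycle therefore lowers $\chi$ by at least $\tau^2$. It changes $a$ by at most $2\tau^3\max\operatorname{sech}^2\chi$, where the maximum is over the trajectories in the integral.

Let $A$ be the largest value of $|a|$ at the endpoints of the cycles. On those trajectories, $\chi$ stays within $2\tau(A+1)$ of its value at the start of the cycle. The starting values are $\tau^2$-separated, so the total change in $a$ is at most
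$$2\tau^3\Big(\frac{4\tau(A+1)+2}{\tau^2}+3\Big)\le0.08A+0.5.$$
Hence $A\le2|a(0)|+1$, and the flow is $12$-bounded when $\|\theta_0\|\le5$. By (3), this event has probability above $0.97$.

At the end of training,
$$|\sigma(w)-\sigma(0)|\le C\min\{1,\ e^{-\tau T/4}|\tan(w(0)/2)|\}.$$
Since $\mathbb P(|\tan(w(0)/2)|>u)\le C/u$, we get $\mathbb E|h_1(1)-h_1(0)|^2\le Ce^{-\tau T/4}$. Markov's inequality finishes the proof of (i).

(ii) Write $p=(w_1,w_2,a)$ for the coordinates of one neuron. We have $z_+=(\sigma(z)+\lambda\sigma(-z))/(1-\lambda^2)$. Hence the potentials $\pm a(w_1)_+$, $\pm a(-w_1)_+$ and $\pm aw_2$ are available. Each step is piecewise linear and invertible on each piece, so almost surely no neuron ever lands on a kink.

The linear flows of $\pm aw_1$ and $\pm aw_2$ are hyperbolic rotations. They generate the connected Lorentz group of the form $w_1^2+w_2^2-a^2$. This group acts transitively on the hyperboloid $b_1^2+b_2^2-b_3^2=1$. We can therefore choose a finite schedule of these flows along which $w_1(t)=\langle b(t),p(0)\rangle$, and $b(t)$ visits the six points
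$$\pm(1,0,0),\qquad\pm(0,1,0),\qquad\pm(\sqrt2,0,1).$$
The origin is an interior point of their convex hull. It stays in the convex hull when the flows are replaced by steps of size $\eta\le c$. So no initial point keeps $w_1>0$ throughout the discrete linear schedule.

Now run this schedule with $a(w_1)_+$ in place of $aw_1$. A neuron follows the linear dynamics while $w_1>0$, and its coordinate $w_1$ freezes once it is negative. At the end, every neuron has $w_1<0$. For the ReLU this means $h_1(e_1)=0=h_1(0)$.

Next run the mirror image of the schedule under $w_1\mapsto-w_1$. Every neuron crosses to $w_1>0$, and $w_1$ freezes at the step of the crossing. The total time is bounded, so $|p(t)|\le C|p(0)|$ throughout. At the end $0<w_1\le C\eta|p(0)|$. Thus $|W_1e_1|\le C\eta\|\theta_0\|$, which proves (ii).

(iii) The potentials $aw$ and $-aw$ give $(w,a)\mapsto(w+a,w+a)\mapsto(0,0)$. $\square$

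## 7 Discussion and Conclusion

The stable embedding property of random networks persists under feature learning for regular activations. For SGD with bounded weights, the worst-case distortion after a long time $T$ is $e^{\Theta(T)}$. For the ReLU, bounded training time and arbitrarily small steps can already destroy injectivity, at every width.

Giryes et al. (2014) also discuss training by screening, which keeps the best of many random networks. Theorem 3 and a union bound show that, with high probability, every network with $\|\theta\|\le R$ among $e^{mT}$ candidates satisfies (2) with $\Gamma=e^{C(1+T)}$, under the same width conditions. SGD for time $T$ thus obeys the same guarantee as screening among $e^{mT}$ networks.

We have not optimized the dependence of the constants on the depth and on $R$. The decoder in Theorem 2 is not claimed to be efficient. For optimizers such as Adam, we do not know whether the term $T^2$ is needed. Theorem 4 uses the architecture only through the gradient bounds in Lemma 3 and Step 4 and the norm bound (3). Proving such bounds for convolutional and attention layers is a natural next step.
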